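# How Many Artificial Bugs? A Sharp Bound for Crowdsearch with Repeated Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersbach, Pitsuwan and Blieske (2024) showed that a bug bounty program with a limited budget needs only one artificial bug when all searchers find a given bug with the same probability. We relax this assumption. Each agent makes up to $m$ independent attempts, and the number may reflect private skill or a choice of effort. Keeping their prize rules and their focus on symmetric equilibrium, we determine the achievable outcomes and the cheapest design for each. It follows that $\lceil m/2\rceil$ artificial bugs suffice for optimality, for any number of agents and any cost distribution without ties. For every $m$ and every number of agents, some instance needs this many. Hence one bug is always enough if and only if $m\le 2$. The case $m=1$ contains the original theorem.

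## 1 Introduction

How many bugs should an organization plant in its own software, and how hard should they be to find? Gersbach, Pitsuwan and Blieske (2024), henceforth GPB, proposed rewarding the discovery of such *artificial* bugs to draw researchers into the search for real, *organic* ones. Their main theorem identifies the optimal level of participation under a prize budget. A single artificial bug, which every searcher finds, attains that level. All their searchers are equally likely to find a given bug, an assumption that they describe as expository.

GPB build on the crowdsearch model of Gersbach, Mamageishvili and Pitsuwan (2023), which follows the contests with binary participation of Ghosh and Kleinberg (2016). That model allows commonly known differences in the chance of finding a single object, but it has no artificial bugs. Yin, Su and Li (2026) use planted errors to sustain effort in AI-assisted work, without competition for prizes. Valvassori Bolgè (2026) uses extreme points to bound the number of steps in an optimal allocation rule for large contests. We know of no earlier result on the number of artificial bugs needed when searchers differ in what they can find.

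In this paper, each agent makes up to $m$ attempts. A hard bug then favors agents who make many attempts, while an easy bug treats all searchers nearly alike. The designer can therefore influence who searches as well as how many do. We obtain three results.

1. Every achievable outcome, including the optimum, is implemented at the lowest possible budget by an explicit design with at most $\lceil m/2\rceil$ artificial bugs (Theorem 1). For $m=1$ this gives GPB's theorem.
2. The bound is sharp for every $m$ and every number of agents. This holds even with one organic bug and with costs that are independent of skill and satisfy GPB's assumptions (Theorem 2). Equal finding probabilities thus matter for their one-bug conclusion.
3. When each agent has a fixed private skill, $K$ artificial bugs may yield no more than about $2K/m$ of the optimal payoff. If cost densities are bounded, however, $O(k\log m)$ bugs make the absolute loss exponentially small in $k$ (Theorem 5).

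Counting dimensions would give a bound of $m$ bugs. We halve it with the classical Markov–Krein theory of extremal moment representations (Karlin and Studden, 1966). The same tool reduces the support of experimental designs (Dette and Melas, 2011), and a related interpolation argument appears in Cohn and Kumar (2007). The new step is Lemma 3. It shows that the budget needed per unit of incentive has positive derivatives of all orders in a bug's difficulty, whatever the competition among the agents.

Section 2 describes the model. Section 3 treats a private program and Section 4 a public one. Section 5 gives examples, Section 6 considers implementation with fewer bugs, and Section 7 concludes. The appendix contains the proofs.

## 2 The Model

Bugs and prizes are as in GPB. Organic bug $l\in\{1,\dots,L\}$ exists with probability $\mu^l\in(0,1]$, has complexity $q^l\in(0,1]$, and is worth $w^l\ge0$ to the designer if found. A *design* specifies prizes $v^l\ge0$ for the organic bugs and finitely many artificial bugs, with prizes $v_a^k\ge 0$ and complexities $q_a^k\in[0,1]$. It is *affordable* if its prizes sum to at most $\overline v>0$.

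Each prize goes to a uniformly chosen finder of the bug. The designer maximizes the expected value of the organic bugs found, less the prizes paid. We let $b$ range over all bugs, with $\mu_b=1$ for artificial ones.

There are $n\ge1$ risk-neutral agents, each of whom makes at most $m\ge1$ attempts. An attempt uncovers an existing bug of complexity $q$ with probability $q$, independently of other attempts. So $j$ attempts find it with probability
$$p_j(q)=1-(1-q)^j .$$
Write $p(q)=(p_1(q),\dots,p_m(q))$.

An agent's private type is a finite menu of *plans*. A plan has a cost $c\in\mathbb R$ and results in $j\in\{0,\dots,m\}$ attempts with probability $\alpha_j$. Every menu includes staying out, which means no attempts and no cost. Types are independent and identically distributed. Our only assumption on their distribution is that there are *no ties*: for each $r\in\mathbb R_+^m$, the plan maximizing $\sum_{j\ge1}\alpha_jr_j-c$ is almost surely unique.

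Three special cases show the scope of the model.

- **Reliability.** Here $m=1$, and searching costs $c$ and produces an attempt with probability $\beta$. Both are private, and $c$ has no atoms given $\beta$. GPB's model is the case $\beta\equiv1$.
- **Skill.** With probability $\pi_j>0$ an agent has skill $j\in\{1,\dots,m\}$. The agent either stays out or makes exactly $j$ attempts, at a cost drawn from a continuous distribution function $F_j$. We call this the *skill model*.
- **Intensity.** An agent may choose any number $j$ of attempts at cost $c_j$, where $(c_1,\dots,c_m)$ has a density.

The designer announces a design, and the agents then choose plans simultaneously. Like GPB, we study symmetric Bayes–Nash equilibria.

## 3 Private Program

We first reduce the game to a vector of expected rewards. We then find the cheapest way to provide each such vector, and finally ask when artificial bugs help at all.

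### 3.1 Equilibrium Characterization

A *schedule* is a vector $r\in\mathbb R^m_+$, where $r_j$ is the expected prize money from $j$ attempts. Set $r_0=0$. Let $y_j(r)$ be the probability that an agent who responds optimally to $r$ makes $j$ attempts, and let $y=(y_1,\dots,y_m)$. In the skill model, $r_j$ is the cost threshold of skill $j$ and $y_j(r)=\pi_jF_j(r_j)$.

Such an agent finds an existing bug of complexity $q$ with probability $x_r(q)=y(r)\cdot p(q)$. If each rival finds a bug with probability $x$, a finder wins its prize with probability
$$\varphi(x)=\frac{1-(1-x)^n}{nx}=\frac1n\sum_{i=0}^{n-1}(1-x)^i .$$
The second expression also covers $x=0$. The function $\varphi$ is non-increasing, with values in $[1/n,1]$.

**Lemma 1.** *Every design has a unique symmetric equilibrium, up to null sets of types. Its schedule is the unique solution of*
$$r=\sum_b v_b\,\mu_b\,\varphi(x_r(q_b))\,p(q_b). \tag{1}$$
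*For a fixed number of bugs, this schedule is continuous in the design. The designer's payoff is*
$$W(r)=\sum_l w^l\mu^l\big[1-(1-x_r(q^l))^n\big]-n\,y(r)\cdot r. \tag{2}$$

We say that the design *induces* $r$. Let $V_K$ be the highest payoff from an affordable design with at most $K$ artificial bugs. It is attained, by continuity and compactness. Let $V=\sup_KV_K$.

### 3.2 Optimal Prizes and Number of Artificial Bugs

By (2), designs that induce the same schedule give the same payoff, but they may need different budgets. To compare them, we describe a bug by its *difficulty* $t=1-q$.

A *representation* of $r$ is a finite non-negative measure $\nu$ with compact support in $[0,1)$ such that
$$\int t^j\,d\nu=d_j\equiv r_{j+1}-r_j,\qquad j=0,\dots,m-1. \tag{3}$$
Let $\mathcal R$ be the set of schedules that have a representation, and define
$$h_r(t)=\frac{1}{(1-t)\,\varphi(x_r(1-t))},\qquad 0\le t<1 .$$

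**Lemma 2.**

*(i) If $\nu=\sum_k\omega_k\delta_{t_k}$ is a finitely supported representation of $r$, then artificial bugs with complexities $1-t_k$ and prizes $\omega_kh_r(t_k)$, and no organic prizes, induce $r$. These prizes sum to $\int h_r\,d\nu$.*

*(ii) If a design induces $r$, then*
$$\nu=\sum_{b:\,q_b>0}\frac{\mu_bv_b}{h_r(1-q_b)}\,\delta_{1-q_b}$$
*represents $r$, and $\int h_r\,d\nu=\sum_{b:\,q_b>0}\mu_bv_b$.*

Finding the cheapest design for $r$ therefore means minimizing $\int h_r\,d\nu$ subject to $m$ moment conditions. The integrand depends on the size of the crowd and on the whole type distribution, yet its derivatives always have the same sign.

**Lemma 3.** *For every schedule $r$, the function $h_r$ is a power series on $[0,1)$ with non-negative coefficients. All its derivatives are strictly positive on $(0,1)$.*

The reason is that $z(t)=1-x_r(1-t)$ is the generating function of an agent's number of attempts, and, unless nobody searches,
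$$h_r(t)=n\cdot\frac{1-z(t)}{1-t}\cdot\frac1{1-z(t)^n}. \tag{4}$$
Each factor has non-negative coefficients.

Define the *index* of a measure by counting each support point in $(0,1)$ twice and a support point at $0$ once. A measure of index at most $m$ has at most $\lceil m/2\rceil$ atoms, and exactly that many if the index equals $m$. The next lemma is a form of the Markov–Krein theorem, which we prove for completeness.

**Lemma 4.** *Each $r\in\mathcal R$ has exactly one representation $\nu_r$ of index at most $m$. If its index is less than $m$, then $r$ has no other representation. If $h$ is smooth on $[0,1)$ and $h^{(m)}>0$ on $(0,1)$, then $\int h\,d\nu>\int h\,d\nu_r$ for every representation $\nu\ne\nu_r$.*

In particular, $\mathcal R$ is the convex cone generated by the vectors $p(q)$. The *canonical design* of $r$ is the design that Lemma 2(i) builds from $\nu_r$. Its prizes sum to
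$$B(r)\equiv\int h_r\,d\nu_r .$$

**Theorem 1.** *For every $n$ and $m$ and every type distribution without ties, the following hold.*

*(i) The set of schedules induced by affordable designs is*
$$C(\overline v)=\{r\in\mathcal R: B(r)\le\overline v\}.$$

*(ii) The optimal schedules are the maximizers of $W$ on $C(\overline v)$. A maximizer exists, and its canonical design is optimal. Hence*
$$V=V_{\lceil m/2\rceil}.$$

*(iii) Suppose that all $\mu^l<1$. For each $r\in\mathcal R$, the canonical design is the only design that induces $r$ with prizes summing to $B(r)$, up to merging artificial bugs of equal complexity and deleting those with no prize.*

The canonical design is explicit. Write the index of $\nu_r$ as $2k+\sigma$, with $\sigma\in\{0,1\}$. There is a bug of complexity one exactly when $\sigma=1$. The other difficulties are the roots of the monic polynomial $\sum_{j=0}^kP_jt^j$ that solves
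$$\sum_{j=0}^kP_j\,d_{\sigma+i+j}=0,\qquad i=0,\dots,k-1 .$$
This system has a unique solution because $t^\sigma\nu_r$ has $k$ atoms. The weights then follow from (3). Given $r$, the complexities depend neither on $n$ nor on the cost distribution.

For $r\neq0$ and small $m$, this gives the following.

- **$m=1$.** There is one bug, with $q_a=1$. In GPB's model $B(r)=r/\varphi(F(r))$, so $C(\overline v)$ is their interval $[0,c_a(\overline v)]$. Their regularity condition makes $W$ single-peaked at a point $\tilde c$, which gives their optimal threshold $\min\{\tilde c,c_a(\overline v)\}$.
- **$m=2$.** There is still one bug, but its complexity is $q_a=2-r_2/r_1$.
- **$m=3$.** If the index is three, there are two bugs, of complexities $1$ and $1-(r_3-r_2)/(r_2-r_1)$.

Our second result shows that the count in Theorem 1 cannot be lowered.

**Theorem 2.** *Consider the skill model with any $n$, any $m$ and any $\pi_1,\dots,\pi_m>0$. Let there be one organic bug, with $w>0$ and $\mu,q\in(0,1)$. Let every skill have the cost distribution $F(c)=c/(1+c)$ on $[0,\infty)$. Then there is a non-degenerate interval of budgets on which $V_K<V$ for all $K<\lceil m/2\rceil$.*

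Here $F/f=c(1+c)$ is increasing, so the costs satisfy GPB's assumptions. The extra bugs are needed only because skills differ.

### 3.3 Usefulness of Artificial Bugs

In the skill model, the sign of one polynomial indicates whether artificial bugs help.

**Theorem 3.** *In the skill model, suppose that all $\mu^l<1$ and that each $F_j$ is continuously differentiable on $[0,\overline v]$. Let $r^0$ be an optimal schedule without artificial bugs, and set $\Delta(q)=\nabla W(r^0)\cdot p(q)$.*

*(i) If $\Delta(q)>0$ for some $q\in(0,1]$, then $V_1>V_0$.*

*(ii) Suppose also that each $F_j(c)$ is concave and each $cF_j(c)$ is convex on $[0,\overline v]$. If $\Delta\le0$ on $(0,1]$, then $V=V_0$.*

The curvature conditions hold, for example, for uniform costs on $[0,\overline c]$ with $\overline c\ge\overline v$. GPB do not need them when $m=1$. In their model, if $f(r^0)>0$, then $\Delta$ is positive exactly when $r^0<\tilde c$, which is their criterion.

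In GPB's model the benefit of an artificial bug disappears once the budget is large. With different skills it need not.

**Corollary 1.** *In the setting of Theorem 2 with $m\ge2$, we have $V_1>V_0$ for every budget.*

## 4 Public Program

The bound in Theorem 1 does not depend on $n$, and it also holds in the analogue of GPB's limit game. Consider the skill model, and let $\underline c_j>0$ be the lowest cost of skill $j$. Let $\kappa_j\ge0$ be the expected number of searchers of that skill. Set $\varphi_\infty(x)=(1-e^{-x})/x$, with $\varphi_\infty(0)=1$.

A pair $(r,\kappa)$ satisfies *free entry* if $r_j\le\underline c_j$ for all $j$, with equality whenever $\kappa_j>0$. It is a *limit equilibrium* of a design if, in addition,
$$r=\sum_bv_b\,\mu_b\,\varphi_\infty(\kappa\cdot p(q_b))\,p(q_b).$$
For $m=1$ and $\kappa>0$, this is GPB's equation for asymptotic participation. Define
$$h^\infty_\kappa(t)=\frac1{(1-t)\,\varphi_\infty(\kappa\cdot p(1-t))}.$$

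**Theorem 4.** *A pair $(r,\kappa)$ satisfying free entry is a limit equilibrium of some affordable design if and only if $r\in\mathcal R$ and $\int h_\kappa^\infty\,d\nu_r\le\overline v$. In that case, it is a limit equilibrium of an affordable design with at most $\lceil m/2\rceil$ artificial bugs.*

This is a statement about the limit game itself. We do not claim that limit equilibria are unique or that the optima of finite programs converge to them.

## 5 Numerical Examples

We begin with GPB's example: $n=2$, costs uniform on $[0,1]$, one organic bug with $\mu=q=\frac12$ and $w=2$, and $\overline v=\frac12$. Suppose now that skills $1$ and $2$ are equally likely. Then
$$W(r)=1-\left(1-\tfrac14r_1-\tfrac38r_2\right)^2-r_1^2-r_2^2 ,$$
which is maximized at $r=(\frac{16}{77},\frac{24}{77})$. The canonical design has one bug, with $q_a=\frac12$ and the affordable prize $\frac{64}{141}$.

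A bug with $q_a=1$ can no longer deliver the optimum. Any prize on it pushes $r_2/r_1$ below $\frac32$, and the organic bug alone would need the unaffordable prize $\frac{128}{141}$.

Next, take the setting of Theorem 2 with $n=2$, $q=\frac12$ and three equally likely skills. Choose $w\mu\approx32.5$ so that the constant $A$ in (5) below equals $16$. The best schedule is then $(2,\sqrt{13}-1,\sqrt{15}-1)$, with the following canonical design.

| Artificial bug | Complexity | Prize |
|---|---|---|
| First | $1$ | $\approx0.975$ |
| Second | $\approx0.558$ | $\approx3.373$ |

When the budget equals the sum of these prizes, every design with one artificial bug does strictly worse.

## 6 Implementation with Fewer Bugs

If $m$ is large, the designer may prefer to plant fewer than $\lceil m/2\rceil$ bugs. The last theorem bounds the resulting loss.

**Theorem 5.** *Consider the skill model.*

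*(i) For all $n$, $m$ and $\varepsilon>0$, there is an instance with $m$ organic bugs and skill-dependent uniform costs in which $V>0$ and*
$$V_K\le\Big(\frac{2K}m+\varepsilon\Big)V\qquad\text{for all }K .$$

*(ii) Suppose that each $F_j$ is $\lambda$-Lipschitz on $[0,\overline v]$. For every integer $k\ge1$ and $K=k(\lceil\log_2m\rceil+1)$,*
$$V-V_K\le 8\cdot16^{-k}\,\lambda\, n\,\overline v\sum_lw^l\mu^l .$$

By (i), securing a fixed share of the optimum in every instance takes a number of bugs linear in $m$. This is consistent with (ii) because $V$ is small in those instances.

## 7 Conclusion

When agents make up to $m$ attempts, $\lceil m/2\rceil$ artificial bugs always suffice and are sometimes necessary. Their difficulties are the nodes of a quadrature rule for the rewards that the designer wants to offer. Choosing those rewards remains an $m$-dimensional maximization, for which we have no general closed form. We also leave open asymmetric equilibria, prizes for combinations of bugs, and search technologies other than repeated attempts.

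## A Proofs

We use three classical facts.

**(G) Gauss quadrature** (Szegő, 1975, §§3.3–3.4). Let $\rho$ be a finite non-negative measure on $\mathbb R$ whose support is compact and has more than $k\ge1$ points. Then some positive measure with exactly $k$ atoms, all strictly between the extremes of that support, gives the same integral as $\rho$ to every polynomial of degree less than $2k$.

**(H) Hermite interpolation.** Let $Q$ be monic of degree $N\ge1$ with all roots in $[0,1)$, and let $g$ be smooth on $[0,1)$. Let $H$ be the polynomial of degree less than $N$ that interpolates $g$ at these roots, with multiplicity. If $t\in[0,1)$ is not a root, then
$$g(t)-H(t)=\frac{g^{(N)}(\xi)}{N!}\,Q(t)$$
for some $\xi$ strictly between the least and the greatest of $t$ and the roots.

**(D) Descartes' rule** (Pólya and Szegő, 1976, Part V). A non-zero sum $\sum_ia_ie^{\gamma_is}$ with $\gamma_1<\gamma_2<\cdots$ and finitely many terms has at most as many real zeros as $(a_i)$ has sign changes.

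**Proof of Lemma 1.** Menus are finite and there are no ties. Hence, for each $r$, almost every type keeps the same best plan near $r$, and $y$ is continuous by dominated convergence. Adding a type's optimality inequalities at $r$ and $r'$ and taking expectations gives
$$(y(r)-y(r'))\cdot(r-r')\ge0 .$$

Suppose that the other agents respond optimally to $r$. Given that bug $b$ exists, each of them finds it independently with probability $x_r(q_b)$. The right side of (1) is therefore the schedule that the remaining agent faces. Best responses are almost surely unique, so symmetric equilibria correspond to solutions of (1). Brouwer's theorem on $[0,\sum_bv_b]^m$ gives a solution.

Let $r,r'$ be two solutions, and write $x_b=x_r(q_b)$ and $x_b'=x_{r'}(q_b)$. Then
$$0\le(y(r)-y(r'))\cdot(r-r')=\sum_bv_b\mu_b\,(\varphi(x_b)-\varphi(x'_b))(x_b-x_b').$$
No summand is positive, so all vanish. Thus $v_b\varphi(x_b)=v_b\varphi(x'_b)$ for every $b$, and (1) gives $r=r'$. The solution is locally bounded in the design and has a closed graph, so it is continuous.

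Finally, the expected payout is
$$\sum_bv_b\mu_b[1-(1-x_b)^n]=n\sum_bv_b\mu_b\varphi(x_b)x_b=n\,y(r)\cdot r,$$
which gives (2). ∎

**Proof of Lemma 2.** With $p_0=0$, we have $p_{j+1}(q)-p_j(q)=q(1-q)^j$. Taking differences shows that (1) is equivalent to
$$d_j=\sum_{b:\,q_b>0}\frac{\mu_bv_b}{h_r(1-q_b)}\,(1-q_b)^j,\qquad j=0,\dots,m-1 .$$
This proves (ii). For the design in (i), the same equations reduce to (3). So $r$ solves (1) and is the induced schedule by Lemma 1. ∎

**Proof of Lemma 3.** Let $X$ be the number of attempts made by an agent who responds optimally to $r$. Then $z(t)=\mathbb E\,t^X=1-x_r(1-t)$. If $X=0$ almost surely, then $h_r(t)=1/(1-t)$ and the claim holds.

Otherwise $0\le z(t)<1$ on $[0,1)$, and the definition of $\varphi$ gives (4). Moreover,
$$\frac{1-z(t)}{1-t}=\sum_{i=0}^{m-1}\Pr(X>i)\,t^i,\qquad \frac1{1-z(t)^n}=\sum_{i\ge0}z(t)^{ni}.$$
The polynomial $z$ has non-negative coefficients. We may therefore expand and rearrange, and $h_r$ is a power series with non-negative coefficients that converges on $[0,1)$.

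Since $h_r(t)\ge1/(1-t)$, this series is not a polynomial. It has infinitely many positive coefficients, so every derivative is positive on $(0,1)$. ∎

**Proof of Lemma 4.** *Existence.* Take a representation $\nu$. We may assume that its index exceeds $m$.

If $m=2k$, then $\nu$ has more than $k$ support points. Fact (G) gives a representation with $k$ atoms in $(0,1)$, which has index $m$.

If $m=2k+1$, then $\nu$ has more than $k$ support points in $(0,1)$. Apply (G) to $t\nu$ to obtain $\sum_{i=1}^k\gamma_i\delta_{t_i}$ with $t_i\in(0,1)$, taking the empty sum if $k=0$. Set
$$\nu^*=\gamma_0\delta_0+\sum_{i=1}^k\frac{\gamma_i}{t_i}\,\delta_{t_i},$$
where $\gamma_0$ makes the total masses of $\nu^*$ and $\nu$ equal. The two measures then agree on polynomials of degree at most $2k$. In particular,
$$\gamma_0=\int\prod_i(1-t/t_i)^2\,d\nu>0 .$$
So $\nu^*$ is a representation of index $m$.

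*Comparison.* Let $\nu^*$ be any representation of index $N\le m$, and let $t_i$ be its atoms in $(0,1)$. Put $Q(t)=t^\sigma\prod_i(t-t_i)^2$, where $\sigma=1$ if $\nu^*$ has an atom at $0$ and $\sigma=0$ otherwise. Then $Q$ has degree $N$, vanishes at the atoms of $\nu^*$, and is positive elsewhere on $[0,1)$. Any representation concentrated on these atoms equals $\nu^*$, since (3) is then a Vandermonde system in at most $m$ unknowns.

If $N<m$, every representation $\nu$ satisfies $\int Q\,d\nu=\int Q\,d\nu^*=0$, and hence equals $\nu^*$.

If $N=m$, let $H$ interpolate $h$ at the roots of $Q$. By (H), $h>H$ on $[0,1)$ except at the atoms of $\nu^*$, where $h=H$. Since $\deg H<m$, every representation $\nu\ne\nu^*$ satisfies
$$\int h\,d\nu>\int H\,d\nu=\int H\,d\nu^*=\int h\,d\nu^* .$$

*Uniqueness.* Two distinct representations of index at most $m$ would both have index $m$. Each would then give $t^m$ a strictly smaller integral than the other, which is impossible. ∎

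**Proof of Theorem 1.** Suppose that a design induces $r$, and let $\nu$ be as in Lemma 2(ii). Then $r\in\mathcal R$, and Lemmas 3 and 4 give
$$\sum_bv_b\ \ge\sum_{b:\,q_b>0}\mu_bv_b=\int h_r\,d\nu\ \ge\ \int h_r\,d\nu_r=B(r).$$
Conversely, the canonical design induces $r$ with prizes summing to $B(r)$. This proves (i).

Replacing an affordable design by the canonical design of its schedule preserves affordability and, by (2), the payoff. The canonical design has at most $\lceil m/2\rceil$ artificial bugs. So $V=V_{\lceil m/2\rceil}$, and this value is attained. This proves (ii).

For (iii), both inequalities in the display must be equalities. The first then excludes prizes on organic bugs and on bugs with $q_b=0$. The second forces $\nu=\nu_r$, which fixes the total prize at each complexity. ∎

**Proof of Theorem 2.** Here
$$W(r)=w\mu\,[1-(1-x)^n]-n\sum_j\pi_j\frac{r_j^2}{1+r_j},\qquad x=\sum_j\pi_j\,p_j(q)\frac{r_j}{1+r_j}.$$
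The first term is concave and bounded, and $c^2/(1+c)$ is strictly convex and tends to infinity. So $W$ is strictly concave and has a unique maximizer $\tilde r$ on $\mathbb R_+^m$.

Let $A=w\mu(1-x)^{n-1}>0$, evaluated at $\tilde r$. Then
$$\partial_jW(\tilde r)=\frac{n\pi_j}{(1+\tilde r_j)^2}\big[A\,p_j(q)-2\tilde r_j-\tilde r_j^2\big].$$
This would be positive if $\tilde r_j=0$, so the maximizer is interior. With $\tau=1-q\in(0,1)$, the first-order conditions give
$$\tilde r_j=\sqrt{1+A(1-\tau^j)}-1. \tag{5}$$

The binomial series has the form $\sqrt{1-u}=1-\sum_{i\ge1}\gamma_iu^i$ with all $\gamma_i>0$. With $s=A/(1+A)$, we obtain
$$\tilde r_j=\sqrt{1+A}\,\Big(\sqrt{1-s\tau^j}-\sqrt{1-s}\Big)=\sum_{i\ge1}a_i\,\big(1-(\tau^i)^j\big),$$
where the numbers $a_i=\sqrt{1+A}\,\gamma_is^i$ are positive and summable. Hence $\sum_ia_i(1-\tau^i)\delta_{\tau^i}$ represents $\tilde r$ and has infinite support. So $\tilde r\in\mathcal R$, and $\nu_{\tilde r}$ is not its only representation. By Lemma 4, $\nu_{\tilde r}$ has index $m$, and therefore exactly $\lceil m/2\rceil$ atoms.

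Let $B'$ be the infimum of the sum of prizes over designs that induce $\tilde r$ with fewer than $\lceil m/2\rceil$ artificial bugs. Set $B'=\infty$ if there are none. A finite infimum is attained, by compactness and Lemma 1. Theorem 1 thus gives $B'>B(\tilde r)$.

Let $B(\tilde r)\le\overline v<B'$. Then $V=W(\tilde r)$. For $K<\lceil m/2\rceil$, the value $V_K$ is attained at a schedule other than $\tilde r$, so $V_K<V$. ∎

**Proof of Theorem 3.** By (1), any weights $a_b\ge0$ define a schedule $r=\sum_ba_bp(q_b)$ that is induced by the prizes
$$v_b=\frac{a_b}{\mu_b\,\varphi(x_r(q_b))}.$$
Every design has this form. In the skill model, $1/\varphi(x_r(q))$ is non-decreasing in $r$ and at most $n$. Affordable designs induce schedules in $[0,\overline v]^m$, where $W$ is continuously differentiable.

Let $a_l$ be the weights of an affordable design without artificial bugs that induces $r^0$. Lowering a positive weight preserves affordability, so optimality gives
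$$\Delta(q^l)\ge0\quad\text{whenever }a_l>0. \tag{6}$$

(i) Suppose first that $a_l>0$ and $\Delta(q^l)>0$ for some $l$. Move the weight $a_l$ to an artificial bug of complexity $q^l$. The schedule is unchanged, and the sum of prizes falls strictly because $\mu^l<1$. A small increase in this weight is then affordable and raises $W$.

Otherwise, (6) gives $\nabla W(r^0)\cdot r^0=0$. Choose $q$ with $\Delta(q)>0$ and a constant $\Lambda\ge n/\overline v$. If $r^0\neq0$, all its coordinates are positive, and we also require $\Lambda r^0\ge p(q)$. For small $\varepsilon>0$, use organic weights $(1-\Lambda\varepsilon)a_l$ and put weight $\varepsilon$ on one artificial bug of complexity $q$.

If $r^0\ne0$, the new schedule is at most $r^0$. If $r^0=0$, there are no organic prizes. In both cases the prizes sum to at most $(1-\Lambda\varepsilon)\overline v+n\varepsilon\le\overline v$. The payoff is $W(r^0)+\varepsilon\Delta(q)+o(\varepsilon)$, which exceeds $V_0$ for small $\varepsilon$.

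(ii) If $\Delta\le0$, then (6) again gives $\nabla W(r^0)\cdot r^0=0$. Since the vectors $p(q)$ generate $\mathcal R$,
$$\nabla W(r^0)\cdot(r-r^0)\le0\qquad\text{for all }r\in\mathcal R. \tag{7}$$
The function $1-(1-x)^n$ is increasing and concave on $[0,1]$, so the curvature conditions make $W$ concave on $[0,\overline v]^m$. Hence $W(r)\le W(r^0)$ on $C(\overline v)$. ∎

**Proof of Corollary 1.** Suppose that $V_1=V_0$. Then $\Delta\le0$ by Theorem 3(i), so (7) holds. Since $W$ is concave on $\mathbb R_+^m$ and its unique maximizer $\tilde r$ lies in $\mathcal R$, we get $r^0=\tilde r$.

Now $r^0$ is a multiple of $p(q)$. But $(\sqrt{1+u}-1)/u$ is strictly decreasing, so (5) gives $\tilde r_1/p_1(q)>\tilde r_2/p_2(q)$. This is a contradiction. ∎

**Proof of Theorem 4.** If $\kappa=0$, then $h^\infty_\kappa(t)=1/(1-t)$. Otherwise put $x(t)=\sum_j\kappa_j(1-t^j)$, which is positive on $[0,1)$. Then
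$$h^\infty_\kappa(t)=\frac{x(t)}{1-t}\sum_{i\ge0}e^{-ix(t)} .$$
Both $x(t)/(1-t)$ and $e^{-x(t)}=e^{-\sum_j\kappa_j}\exp(\sum_j\kappa_jt^j)$ have non-negative coefficients, and $h_\kappa^\infty(t)\ge1/(1-t)$. As in Lemma 3, all derivatives of $h^\infty_\kappa$ are positive on $(0,1)$.

Take differences as in Lemma 2. A pair satisfying free entry is a limit equilibrium of a design exactly when
$$\sum_{b:\,q_b>0}\frac{\mu_bv_b}{h^\infty_\kappa(1-q_b)}\,\delta_{1-q_b}$$
represents $r$. By Lemma 4, the prizes then sum to at least $\int h^\infty_\kappa\,d\nu_r$. Artificial bugs at the atoms of $\nu_r$ attain this sum. ∎

**Proof of Theorem 5(i).** Take $m$ organic bugs with distinct complexities $q^l\in(0,1)$, and put $M=\sum_lp(q^l)$. Let $\mu^l=\eta$, $w^l=1/\eta$, $\overline v=2m$ and $\pi_j=1/m$. Let $F_j$ be uniform on
$$\big[(1-2\eta)M_j,\ (1-2\eta)M_j+TM_j^2\big].$$
We will first choose $\eta\in(0,\frac12)$ small and then $T$ large.

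Since $1-(1-x)^n\le nx$,
$$W(r)\le\frac nm\sum_jF_j(r_j)(M_j-r_j)\le\frac{n\eta^2}{mT}\,S(r), \tag{8}$$
where $S(r)$ counts the indices $j$ with $(1-2\eta)M_j<r_j<M_j$.

It suffices to consider $2K<m$. By (1), whatever $T$ is, an affordable design with at most $K$ artificial bugs induces a schedule of the form
$$r=u+\sum_{k=1}^Ka_kp(q_k),\qquad u\in[0,2m\eta]^m,\quad a_k\in[0,2m],\quad q_k\in[0,1].$$
We claim that $S(r)\le2K$ for all vectors of this form once $\eta$ is small.

If not, let $\eta\to0$ and pass to a convergent subsequence. This yields $a_k\ge0$ and $q_k\in[0,1]$ for which
$$G(s)=\sum_l\big(1-(1-q^l)^s\big)-\sum_ka_k\big(1-(1-q_k)^s\big),\qquad s>0,$$
vanishes at $2K+1$ positive integers. Let $K'$ be the number of $k$ with $0<q_k<1$. After collecting terms, $G'$ is a sum of exponentials with at most $K'$ negative coefficients. It also has a positive coefficient, because $m>K$. By (D), it has at most $2K'$ zeros.

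If some $q_k=1$, then $K'<K$, while Rolle's theorem gives $2K$ zeros of $G'$. If no $q_k=1$, then $G(0+)=0$, and Rolle's theorem gives $2K+1$ zeros. Both cases are contradictions, which proves the claim. Fix $\eta$ so that it holds for every $K<m/2$. Then (8) gives
$$V_K\le\frac{2K}m\cdot\frac{n\eta^2}T .$$

Now let $r=(1-\eta)M$. For large $T$ we have $y_j(r)=\eta/(mTM_j)$, so $x_r(q^l)=O(1/T)$. This schedule is induced by $m$ artificial bugs with complexities $q^l$ and prizes $(1-\eta)/\varphi(x_r(q^l))$. Each prize is at most $2$ for large $T$, so the design is affordable. Thus
$$V\ge W(r)=n\,y(r)\cdot(M-r)-O(T^{-2})=\frac{n\eta^2}T-O(T^{-2}).$$
Taking $T$ large completes the proof. ∎

**Proof of Theorem 5(ii).** We apply Gauss quadrature on dyadic blocks, a standard device for approximation by sums of exponentials (see, e.g., Jiang et al., 2017). Lemma 3 ensures that it respects the budget.

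Let $r$ be optimal, $\nu=\nu_r$ and $\ell=\lceil\log_2m\rceil$. Partition $[0,1)$ into the $\ell+1$ intervals
$$\{t:2^{-i-1}<1-t\le2^{-i}\}\quad(0\le i<\ell),\qquad\{t:0<1-t\le2^{-\ell}\}.$$
On each interval with more than $k$ atoms, replace $\nu$ by the $k$-atom measure from (G). The resulting measure $\nu'$ has at most $K$ atoms and represents some schedule $r'$.

Fix an interval $J$ on which a replacement was made. Let $P$ be the monic polynomial whose roots are the $k$ new atoms. By (G), $P$ is orthogonal on $J$ to all polynomials of lower degree, so it minimizes $\int_JP^2d\nu$ among monic polynomials of degree $k$. Comparison with the monic Chebyshev polynomial of $J$ gives
$$\int_JP^2d\nu\le4\,(|J|/4)^{2k}\,\nu(J).$$
Now use (G) and (H) with $Q=P^2$. For smooth $g$ with $g^{(2k)}\ge0$,
$$0\le\int_Jg\,d\nu-\int_Jg\,d\nu'\le4\,(|J|/4)^{2k}\,\nu(J)\,\sup_J\frac{g^{(2k)}}{(2k)!}. \tag{9}$$

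We have $r_j=\int g_j\,d\nu$, where $g_j(t)=\sum_{i<j}t^i$. On each interval $J$ of the partition,
$$0\le\frac{g_j^{(2k)}(t)}{(2k)!}\le\min\{(1-t)^{-2k-1},\,m^{2k+1}\}\le|J|^{-2k-1},\qquad 1-t\le2|J| .$$
Summing (9) over the intervals yields
$$0\le r_j-r_j'\le8\cdot16^{-k}\int\frac{d\nu}{1-t}\le8\cdot16^{-k}\,\overline v,$$
where the last step uses $1/(1-t)\le h_r(t)$.

Since $r'\le r$, we have $h_{r'}\le h_r$ in the skill model. Lemma 3 and the first inequality in (9) give
$$\int h_{r'}\,d\nu'\le\int h_r\,d\nu'\le\int h_r\,d\nu\le\overline v .$$
By Lemma 2(i), an affordable design with at most $K$ artificial bugs induces $r'$.

In passing from $r$ to $r'$, the expected payout does not rise. Each $x_r(q^l)$ falls by at most $8\cdot16^{-k}\lambda\overline v$, and $1-(1-x)^n$ is $n$-Lipschitz on $[0,1]$. The bound follows from (2). ∎
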